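# How large should the packs be? The locality gap of budget-constrained D-optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract**

When experiments have different costs, local search for D-optimal design interchanges packs of experiments rather than single ones. We determine how the quality of a local optimum depends on the size of the packs. Consider $d$ parameters, costs at most $1$, a budget $k$, and incoming packs of cost less than an integer $r\ge2$. As $k\to\infty$ with $d/k\to\theta\in(0,1)$, the worst-case efficiency of a local optimum converges to exactly $\theta/((1-\theta)^{-r/(r-1)}-1)$. For all $k\ge 2d$ and $r\le k/2$, the worst-case loss of efficiency is of order $1/r+\min\{d/k,\,d^3/(kr)\}$. Thus, enlarging the packs helps until $r\approx k/d$, then gains at most a constant factor until $r\approx d^2$, and then helps again. The results hold for arbitrary costs, with or without repetition.

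## 1 Introduction

In linear regression, the precision of the estimated coefficients depends on which experiments are run. Suppose that $n$ candidate experiments are described by nonzero vectors $v_1,\dots,v_n\in\mathbb R^d$ and costs $0<c_i\le c_{\max}$. A design is a subset $S$ of $[n]$, or a multiset if repetition is allowed. Write $c(S)=\sum_{i\in S}c_i$ and $X_S=\sum_{i\in S}v_iv_i^\top$. The budget-constrained D-optimal design problem is

$$\max_S\{(\det X_S)^{1/d}: c(S)\le B\}.\tag{1}$$

The *efficiency* of $S$ is $\operatorname{eff}(S)=(\det X_S/\det X_{S^*})^{1/d}$, where $S^*$ solves (1).

Wang et al. (2024) introduced local search by packs for this problem. With the smallest cost scaled to $1$, they round the costs to powers of a rational number $p/q$ and interchange packs of cost $p^m$, where $m=\lceil\log_{p/q}c_{\max}\rceil$. Their guarantee approaches $q/p$ for large budgets. Bringing it to $1-\epsilon$ requires packs, and hence budgets, that are exponentially large in $1/\epsilon$. Moreover, one of their error terms grows with the size of the packs. This raises a question about the neighborhood itself: *how large do the packs need to be, and what is gained by enlarging them?*

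Let $k=B/c_{\max}$, and let $r\ge2$ be an integer. We call a feasible design $S$ with $X_S\succ0$ *$r$-stable* if no feasible $T$ with $c(T\setminus S)<r\,c_{\max}$ has a larger determinant. Let $\alpha^*(d,k,r)$ be the infimum of $\operatorname{eff}(S)$ over all instances and all $r$-stable designs. Our statements about $\alpha^*$ hold both with and without repetition. Define

$$\alpha_s(\theta)=\frac{\theta}{(1-\theta)^{-s}-1},\qquad \alpha_s(0)=\frac1s.$$

We prove that $\alpha^*(d,k,r)\ge\alpha_{r/(r-1)}((d+3)/k)$ for $k>d+3$ (Theorem 1), and that this bound is asymptotically exact (Theorem 2). We also determine the order of $1-\alpha^*$ uniformly in all three parameters (Theorem 3), as summarized in Table 1.

*Table 1: Worst-case loss of an $r$-stable design, for $k\ge2d$ and $2\le r\le k/2$.*

| Pack size | $1-\alpha^*(d,k,r)$ |
|---|---|
| $r\le k/d$ | $\Theta(1/r)$ |
| $k/d\le r\le d^2$ | $\Theta(d/k)$ |
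| $r\ge d^2$ | $\Theta((1+d^3/k)/r)$ |

In particular, packs of cost $O(c_{\max}/\epsilon)$ and a budget of $O(dc_{\max}/\epsilon)$ suffice for efficiency $1-\epsilon$. It matters that a pack may contain different experiments. If the incoming pack must consist of copies of one experiment, as in the LS-W algorithm of Wang et al., then in high dimension the loss can be of order $\sqrt{d/k}$, however large the packs are (Proposition 2).

The analysis has two main new elements. The first is a pivoting rule that builds an improving pack one experiment at a time, without rounding the costs. The second is a factorial design whose costs prevent a pack from removing information evenly, which makes it stable even against very large packs.

Section 2 discusses earlier work. Section 3 presents the pivoting rule and its guarantee, Section 4 proves tightness, and Section 5 treats large packs. Section 6 concludes. The longer proofs are in the Appendix.

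## 2 Literature review

Exchange algorithms for optimal design go back to Fedorov (1972). Mitchell (1974) proposed "excursions," which add and remove several experiments in succession, and Harman et al. (2016) developed a heuristic of this kind for resource constraints. For equal costs, Madan et al. (2019) proved that single interchanges give efficiency at least $1-d/k$. Wang et al. (2024) extended this analysis to packs. These two papers are the closest to ours, and like them we certify efficiency using the inverse information matrix of a local optimum.

Other methods round a convex relaxation. Singh & Xie (2020) treated equal costs. For general costs, the randomized method of Lau & Zhou (2022) achieves $1-O(\epsilon)$ when $k\ge2d/\epsilon$, and a sampling method of Wang et al. achieves $1-\epsilon$ when $k\ge4d/\epsilon+12\epsilon^{-2}\log(1/\epsilon)$. Constant-factor guarantees under matroid constraints were recently obtained by Bansal et al. (2026) and Laddha (2026). These results do not describe the local optima of (1).

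The dependence of a locality gap on the size of the exchange has been determined for some facility location problems (Arya et al. 2004, Friggstad & Zhang 2016). We know of no such result for (1).

## 3 Local search with packs of bounded cost

From now on, we scale the costs so that $c_{\max}=1$ and $B=k$. An instance with repetition becomes one without repetition if experiment $i$ is replaced by $\lfloor k/c_i\rfloor$ copies. This preserves the optimal value and takes $r$-stable designs to $r$-stable designs. It therefore suffices to prove guarantees without repetition and to construct examples with repetition.

Let $f(T)=\log\det X_T$, with $f(T)=-\infty$ if $X_T$ is singular, and let $\tau_i(T)=v_i^\top X_T^{-1}v_i$. We write $T+j$ and $T-i$ for adding and removing an experiment. Part (ii) of the next lemma is a weighted form of the greedy removal argument of de Hoog & Mattheij (2007).

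**Lemma 1.** Let $T$ be a set or multiset with $X_T\succ0$.

(i) We have $f(T+j)-f(T)=\log(1+\tau_j(T))$ and $f(T)-f(T-i)=-\log(1-\tau_i(T))$. Both quantities are nonincreasing in $T$. Also, $\sum_{i\in T}\tau_i(T)=d$.

(ii) If $c(T)\ge b>d$, then some $i\in T$ satisfies $f(T)-f(T-i)\le-c_i\log(1-d/b)$.

(iii) If $k>d$, $h\ge0$ and $c(T)\le k+h$, then some feasible $T'\subseteq T$ satisfies $f(T')\ge f(T)+(h+1)\log(1-d/k)$.

*Proof.* Part (i) follows from the matrix determinant lemma, the monotonicity of the matrix inverse, and $\operatorname{tr}(X_T^{-1}X_T)=d$. For (ii), some $i$ has $\tau_i(T)\le c_id/b$, and $-\log(1-c_id/b)\le-c_i\log(1-d/b)$ by convexity. For (iii), apply (ii) with $b=k$ until the design is feasible. The removed experiments cost less than $h+1$ in total. □

### 3.1 Local search algorithm

Assume that $k>d+3$. Algorithm 1 takes a pack size $r\in\{2,3,\dots\}\cup\{\infty\}$ and a tolerance $\gamma\ge0$. It has three components.

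*Initialization.* We start from a feasible design $S\ne[n]$ with $X_S\succ0$, to which no experiment can be added within the budget.

*Potential function.* Set

$$\beta=-\log\Big(1-\frac d{k-1}\Big),\quad \eta=\frac{\gamma\beta}3,\quad \delta=\frac{\beta+\eta}{r-1},\quad g(T)=f(T)-\delta\,c(T\setminus S).$$

Thus, every purchase is charged at rate $\delta$. Once the purchases cost $r-1$, these charges cover the loss from leaving part of the budget unspent.

*Interchange rules.* A *state* is a pair $(T,j)$ with $X_T\succ0$, $j\notin T$ and $c(T)\le k<c(T+j)$. Its *slope* and *value* are

$$\pi=\frac{g(T+j)-g(T)}{c_j},\qquad V=g(T)+\pi\,(k-c(T)).$$

Experiment $j$ plays the role of the fractional item in the knapsack relaxation of Dantzig (1957). A pivot trades it against one other experiment, in the manner of pipage rounding (Ageev & Sviridenko 2004).

**Algorithm 1.** Construction of a pack by pivoting.

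1. Set $T=S$ and choose $j\notin S$ with the largest slope. If $\pi\le0$, return $T$.
2. If $c(T\setminus S)\ge r-1$, return $T$.
3. *Down pivot.* Choose $i\in T$ minimizing $(g(T)-g(T-i))/c_i$. If this ratio is less than $\pi-\eta$, move to whichever of $(T-i,j)$ and $(T-i+j,i)$ is a state, and go to line 2.
4. *Up pivot.* If some $\ell\notin T+j$ has $(g(T+j+\ell)-g(T+j))/c_\ell>\pi+\eta$, move to whichever of $(T,\ell)$ and $(T+\ell,j)$ is a state, and go to line 2.
5. Return $T$.

**Proposition 1.** The value $V$ never decreases, and Algorithm 1 terminates. If $\gamma>0$ and $c_{\min}=\min_i c_i$, the number of pivots is

$$O\Big(n+n\,\frac{f([n])-f(S)}{\eta\,c_{\min}}\Big).$$

### 3.2 Local optimality and approximation guarantee

The algorithm either finds an improving pack or certifies that its output is efficient. When $r=\infty$, we read $r/(r-1)$ as $1$.

**Lemma 2.** Suppose that $s:=r/(r-1)+\gamma\le2$. The output $T$ is feasible and satisfies $c(T\setminus S)<r$. If it is returned in line 2, then $f(T)>f(S)$. Otherwise, $\operatorname{eff}(T)\ge\alpha_s((d+3)/k)$.

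The proofs of Proposition 1 and Lemma 2 are in Appendix A.1. Bernoulli's inequality $(1-\theta)^s\ge1-s\theta$ gives the simpler bound

$$\alpha_s(\theta)\ge 1/s-\theta.\tag{2}$$

**Theorem 1.** If $k>d+3$, every $r$-stable design $S$ satisfies

$$\operatorname{eff}(S)\ \ge\ \alpha_{r/(r-1)}\Big(\frac{d+3}k\Big)\ \ge\ 1-\frac1r-\frac{d+3}k.$$

*Proof.* If $S=[n]$, it is optimal. Otherwise, stability implies that no experiment can be added to $S$, so we may run Algorithm 1 with $\gamma=0$. By stability, $f(T)\le f(S)$. Hence $T$ is not returned in line 2, and Lemma 2 bounds $\operatorname{eff}(S)\ge\operatorname{eff}(T)$ from below. □

**Corollary 1.** If $k>d+3$, Algorithm 1 with $r=\infty$ and $\gamma=1/k$ returns a feasible design of efficiency at least $1-(d+4)/k$. For rational data, the number of arithmetic operations and logarithms is polynomial in the input length and $B/c_{\min}$.

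*Proof.* Combine Lemma 2, (2) and Proposition 1. Here $\eta\ge d/(3k^2)$, and $f([n])-f(S)$ is polynomially bounded. □

In the original units, a budget $B\ge(d+4)c_{\max}/\epsilon$ therefore suffices for efficiency $1-\epsilon$, by a deterministic method that solves no relaxation.

## 4 Tightness of the guarantee

We first isolate the term $1/r$.

**Example 1.** For every $N\ge d$, there are $N$ vectors in $\mathbb R^d$ of squared length $d/N$ whose information matrix is $I_d$ (Goyal et al. 2001). Let $N=\lfloor k\rfloor\ge d$. Take such a system of $N+1$ "old" vectors, each of cost $k/(N+1)<1$, and let $S$ contain each of them once. Take also such a system of $N$ "new" vectors, each of cost $1$, and multiply them by $\sqrt\kappa$, where $\kappa=\frac r{r-1}\cdot\frac N{N+1}$.

An interchange that buys $m\in\{1,\dots,r-1\}$ new vectors must reduce the number of old vectors by at least $m+1$. It changes the trace of the information matrix by at most $d\big(\frac{\kappa m}N-\frac{m+1}{N+1}\big)\le0$. An interchange with $m=0$ cannot increase the trace either. By the AM–GM inequality, $S$ is $r$-stable. The new vectors form a feasible design with matrix $\kappa I_d$, so

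$$\alpha^*(d,k,r)\le\Big(1-\frac1r\Big)\Big(1+\frac1{\lfloor k\rfloor}\Big).\tag{3}$$

To capture the dependence on $d/k$, we need an upper bound on the effect of an interchange. It complements the lower bound in Lemma 4 of Wang et al. (2024).

**Lemma 3.** Suppose that $X_S=I_d$, and write $\tau_i=\|v_i\|^2$ and $\tau_{ij}=v_i^\top v_j$. For $R\subseteq S$ and any multiset $J$,

$$\det(I_d-X_R+X_J)\le\prod_{j\in J}(1+\tau_j)\prod_{i\in R}\Big(1-\tau_i+\sum_{j\in J}\tau_{ij}^2\Big).$$

If $J$ consists of $m$ copies of $j$, the determinant is also at most $(1+m\tau_j)\prod_{i\in R}(1-\tau_i+\tau_{ij}^2/\tau_j)$.

When the two systems in Example 1 are drawn at random, the cross terms become negligible and $\kappa$ can be increased. This gives the exact limit. The proofs for this section are in Appendix A.2.

**Theorem 2.** Let $k\to\infty$ and $d/k\to\theta\in[0,1)$.

(i) For fixed $r\ge2$, we have $\alpha^*(d,k,r)\to\alpha_{r/(r-1)}(\theta)$.

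(ii) If $r\to\infty$ and $r/k\to0$, then $\alpha^*(d,k,r)\to1-\theta$.

Some lower bound on the budget is necessary, even when the packs are almost as large as the whole design.

**Example 2.** Let $2\le r\le k<d$, and let $S$ consist of $e_1,\dots,e_d$, each of cost $k/d$. Add the candidate $Le_1$ at cost $k/d+(d-1)\zeta$, and the candidates $e_2/2,\dots,e_d/2$ at cost $k/d-\zeta$. For small $\zeta>0$, all costs are at most $1$ and at most $d$ experiments are affordable. An improvement must then buy all $d$ new candidates, at cost $k\ge r$. Letting $L\to\infty$ shows that $\alpha^*(d,k,r)=0$.

Finally, suppose that repetition is allowed. Call a feasible nonsingular design *copy-stable* if it cannot be improved by an interchange whose incoming pack consists of any number of copies of one experiment.

**Proposition 2.** Every copy-stable design has efficiency at least $1-\sqrt{2d/k}-O(d/k)$. If $k\to\infty$ and $d/k\to\theta\in(0,1)$, then for all large $k$ there are copy-stable designs of efficiency at most $1/(1+\sqrt{2\theta})$.

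## 5 Large packs

An information matrix has $d(d+1)/2$ free entries. A fractional step toward the optimum can therefore be reproduced exactly with only $O(d^2)$ fractional experiments. The loss from rounding them does not depend on the length of the step, while the gain grows with it.

**Proposition 3.** If $56d^2\le r\le k$, every $r$-stable design $S$ satisfies

$$1-\operatorname{eff}(S)\le\frac{20}r+\frac{3072\,d^3}{kr}.$$

For the converse, we use a two-level factorial design with up to order $d^2$ distinct runs. An interchange disturbs the off-diagonal entries of its information matrix unless it withdraws nearly the same amount of money from every run. We choose costs for which this is impossible.

**Proposition 4.** Let $d\ge16$, $2d\le k\le d^4/512$ and $2\le r\le k/2$. Then

$$1-\alpha^*(d,k,r)\ge2^{-26}\,\frac dk\min\Big\{1,\frac{d^2}r\Big\}.$$

Both propositions are proved in Appendix A.3. We have not optimized the constants.

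**Theorem 3.** For all $d\ge1$, $k\ge2d$ and $2\le r\le k/2$,

$$1-\alpha^*(d,k,r)=\Theta\Big(\frac1r+\min\Big\{\frac dk,\frac{d^3}{kr}\Big\}\Big),$$

with absolute implied constants.

*Proof.* The bound $1-\alpha^*\le1/r+(d+3)/k$ follows from Theorem 1, and is trivial if $k\le d+3$. It gives the upper bound when $r<56d^2$. Proposition 3 covers the remaining values of $r$.

By (3), $1-\alpha^*\ge1/(2r)$. If $d<16$ or $k>d^4/512$, then $d^3/k=O(1)$, so this already proves the lower bound. Otherwise, combine it with Proposition 4. □

## 6 Conclusion

We have determined the locality gap of pack interchanges for budget-constrained D-optimal design. Unequal costs account for a loss of order $1/r$, which falls to order $d/k$ once a pack may cost about $B/d$. A further improvement in order requires packs costing more than $d^2c_{\max}$. We have not determined the exact limit when $r$ is proportional to $k$, or the leading constant of the loss in the last two rows of Table 1 when $d/k\to0$.

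## A Proofs

### A.1 Proofs from Section 3

**Proof of Proposition 1.** Fix a state $(T,j)$ with slope $\pi$ and value $V$, and define $L(U)=g(U)+\pi(k-c(U))$. Then $L(T)=L(T+j)=V$. The value of any state $(T',j')$ equals

$$(1-t)L(T')+tL(T'+j'),\qquad t=(k-c(T'))/c_{j'}\in[0,1).$$

By Lemma 1(i), a down pivot has $L(T-i)>V+\eta c_i$ and $L(T-i+j)>V+\eta c_i$. Similarly, an up pivot has $L(T+\ell)>V+\eta c_\ell$ and $L(T+j+\ell)>V+\eta c_\ell$. The four possible outcomes are as follows.

| New state | Increase in $V$ | Slope |
|---|---|---|
| $(T-i,j)$ | $>\eta c_i$ | |
| $(T-i+j,i)$ | $>\eta(c(T+j)-k)$ | strictly decreases |
| $(T,\ell)$ | $\ge\eta(k-c(T))$ | strictly increases |
| $(T+\ell,j)$ | $>\eta c_\ell$ | |

The pair $(V,\pi)$ increases lexicographically, so no state is repeated.

For $\eta>0$, call a pivot *short* if it increases $V$ by less than $\eta c_{\min}/2$. A short up pivot keeps $T$ fixed and requires $k-c(T)<c_{\min}/2$. A short down pivot keeps $T+j$ fixed and requires $c(T+j)-k<c_{\min}/2$. Each preserves its own condition, and no state satisfies both conditions. Consecutive short pivots are therefore of the same kind. They change the slope strictly monotonically while one of the two sets stays fixed, so at most $n$ occur in a row. Since $f(S)\le V\le f([n])$ after line 1, the bound follows. □

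**Proof of Lemma 2.** Every state has $k-1<c(T)\le k$. By Lemma 1(ii), the minimum ratio in line 3 is at most $\beta$. A pivot is made only when $c(T\setminus S)<r-1$, and it adds at most one experiment to $T$. Hence $c(T\setminus S)<r$ throughout.

*Step 1: Return in line 2.* The last pivot added an experiment to $T$. If it was a down pivot, the new slope is at most the minimum ratio in line 3, by Lemma 1(i). If it was an up pivot, the new slope is at most the old one, which is at most $\beta+\eta$ because line 3 did not apply. In both cases the final slope satisfies $\pi\le\beta+\eta$. Since $V\ge f(S)$ and $0\le k-c(T)<1$,

$$f(T)=V-\pi(k-c(T))+\delta\,c(T\setminus S)>f(S)-(\beta+\eta)+\delta(r-1)=f(S).$$

*Step 2: Return in line 1 or 5.* Put $a=\max\{\pi-\eta,0\}$ and $b=a+2\eta+\delta$. In either case, $0\le a\le\beta$ and

$$f(T)-f(T-i)\ge ac_i,\qquad f(T+j)-f(T)\le bc_j,\qquad f(T+j+\ell)-f(T+j)\le bc_\ell$$

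for all $i\in T$ and $\ell\notin T+j$. For line 1, this uses $a=0$, the choice of $j$ and Lemma 1(i).

Let $\lambda=1-e^{-a}$ and $\mu=e^b-1\ge\lambda$. Since all costs are at most $1$, we obtain $\tau_i(T)\ge1-e^{-ac_i}\ge\lambda c_i$ for $i\in T$, and $\tau_\ell(T+j)\le e^{bc_\ell}-1\le\mu c_\ell$ for $\ell\notin T$. Consequently,

$$\begin{aligned}\operatorname{tr}(X_{T+j}^{-1}X_{S^*})&\le\sum_{i\in S^*\cap T}\tau_i(T)+\mu\,c(S^*\setminus T)\\&\le d-\lambda\,c(T\setminus S^*)+\mu\,c(S^*\setminus T)\ \le\ d-\lambda(k-1)+\mu k.\end{aligned}$$

The last expression is increasing in $a$. At $a=\beta$, we have $\lambda(k-1)=d$ and $b\le s\beta$. Thus the trace is at most $k(e^{s\beta}-1)$. The AM–GM inequality and $f(T+j)\le f(T)+s\beta$ give

$$\operatorname{eff}(T)\ge\frac dk\cdot\frac{e^{-s\beta/d}}{e^{s\beta}-1}.$$

*Step 3: Simplifying the bound.* Let $\theta_1=d/(k-1)$ and $\theta_2=(d+3)/k\ge\theta_1$. Since $\beta\le d/(k-1-d)$ and $s\le2$, we have $e^{-s\beta/d}\ge1-2/(k-1-d)$. Hence

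$$\operatorname{eff}(T)\ge\alpha_s(\theta_1)\,\frac{k-1}k\cdot\frac{k-d-3}{k-d-1}=\alpha_s(\theta_1)\frac{1-\theta_2}{1-\theta_1}\ge\alpha_s(\theta_2).$$

The last inequality holds because $\alpha_s(\theta)/(1-\theta)=(x-1)/(x^s-1)$ with $x=1/(1-\theta)$, and this is nonincreasing by the convexity of $x^s$. □

### A.2 Proofs from Section 4

**Proof of Lemma 3.** Let $C=I_d+X_J$, and let $U$ have columns $v_i$, $i\in R$. The determinant equals $\det C\cdot\det(I-U^\top C^{-1}U)$. The second matrix is positive semidefinite, so Hadamard's inequality bounds its determinant by $\prod_{i\in R}(1-v_i^\top C^{-1}v_i)$. The first claim follows from $\det C\le\prod_{j\in J}(1+\tau_j)$ and $C^{-1}\succeq I_d-X_J$. For the second claim, use $\det C=1+m\tau_j$ and $C^{-1}\succeq I_d-v_jv_j^\top/\tau_j$. □

**Proof of Theorem 2.** Let $s=r/(r-1)$ in case (i) and $s=1$ in case (ii). Note that $\alpha_1(\theta)=1-\theta$. Theorem 1 gives $\liminf\alpha^*\ge\alpha_s(\theta)$. If $\theta=0$, then (3) gives the matching upper bound. So let $\theta>0$, and fix $\kappa$ with $1\le\kappa<1/\alpha_s(\theta)$. Then

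$$(1+\kappa\theta)(1-\theta)^s<1.\tag{4}$$

*Step 1: The instance.* Let $N=\lfloor k\rfloor$. Draw independent, uniformly distributed matrices with orthonormal rows, of sizes $d\times(N+1)$ and $d\times N$. The columns of the first are the old vectors, each of cost $k/(N+1)$. They form the design $S$, with $c(S)=k$ and $X_S=I_d$. The columns of the second, multiplied by $\sqrt\kappa$, are the new vectors, each of cost $1$. These form a feasible design, so $\operatorname{eff}(S)\le1/\kappa$.

We use Lévy's inequality (Vershynin 2018, Theorem 5.1.4): if $\zeta$ is uniform on the unit sphere of $\mathbb R^h$ and $F$ is $1$-Lipschitz, then $\mathbb P(|F(\zeta)-\mathbb EF(\zeta)|\ge t)\le2e^{-c_0ht^2}$, where $c_0>0$ is an absolute constant.

Before scaling, the length of each column is distributed as the length of the first $d$ coordinates of a uniform unit vector. For each old or new $j$, the vector $(\tau_{ij})_{i\in S\setminus\{j\}}$ has a rotation-invariant distribution and length at most $\sqrt\kappa$. Also, $\mathbb E\|\zeta\|_4\le(3/h)^{1/4}$. Taking $t=k^{-1/4}$ and a union bound over the $O(k)$ vectors, we obtain an instance in which, uniformly in $j$,

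$$\tau_j=\begin{cases}\theta+o(1),&j\text{ old},\\ \kappa\theta+o(1),&j\text{ new},\end{cases}\qquad\sum_{i\in S\setminus\{j\}}\tau_{ij}^4=O(1/k).\tag{5}$$

*Step 2: Stability.* Let $T\ne S$ be feasible, and put $R=S\setminus T$ and $J=T\setminus S$. Suppose that $c(J)<r$. Let $m=|R|$, and let $J$ contain $m_1$ old and $m_2$ new vectors. Then $m_2\le r-1$. Feasibility gives $m\ge m_1$, and $m\ge m_1+m_2+1$ if $m_2\ge1$. In both cases,

$$m\ge m_1+sm_2.$$

The supports of $R$ and $J$ are disjoint. By (5), the Cauchy–Schwarz inequality and $|J|\le\min\{m,2r\}$,

$$\frac1m\sum_{j\in J}\sum_{i\in R}\tau_{ij}^2=O\Big(\frac{|J|}{\sqrt{mk}}\Big)=O\big(\sqrt{r/k}\big)=o(1).$$

Lemma 3 and the AM–GM inequality now give

$$\begin{aligned}\det X_T&\le(1+\theta+o(1))^{m_1}(1+\kappa\theta+o(1))^{m_2}(1-\theta+o(1))^m\\&\le\big(1-\theta^2+o(1)\big)^{m_1}\big((1+\kappa\theta)(1-\theta)^s+o(1)\big)^{m_2}.\end{aligned}$$

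The error terms are uniform in $T$. By (4), the last expression is at most $1$ for large $k$, so $S$ is $r$-stable. Letting $\kappa\uparrow1/\alpha_s(\theta)$ completes the proof. □

**Proof of Proposition 2.** For the first claim, put $\theta=d/k$, which we may assume is small. By AM–GM, $\sum_{j\in S^*}\tau_j(S)\ge d/\operatorname{eff}(S)$, so some $j$ has $\tau_j(S)\ge\theta c_j/\operatorname{eff}(S)$. Add copies of $j$ of total cost $u\in[\sqrt{2/\theta},\sqrt{2/\theta}+1]$, and restore feasibility using Lemma 1(iii). Copy-stability gives $1+u\theta/\operatorname{eff}(S)\le(1-\theta)^{-(u+1)}$. Expanding the right-hand side yields $1/\operatorname{eff}(S)\le1+\sqrt{2\theta}+O(\theta)$.

For the second claim, use the instance in the preceding proof with $\kappa=1+\sqrt{2\theta}$. By (5), all cross terms are uniformly $o(1)$. By the second part of Lemma 3, buying $m\ge1$ copies of an old vector gives determinant at most $(1-\theta^2+o(1))^m<1$. Buying $m$ copies of a new vector gives determinant at most

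$$\big(1+m(\kappa\theta+o(1))\big)(1-\theta+o(1))^{m+1}.$$

For large $k$, this is less than $1$ whenever $m$ exceeds a constant depending on $\theta$. For the finitely many other values of $m$, it is eventually less than $1$ because

$$(1-\theta)^{-(m+1)}>1+(m+1)\theta+m^2\theta^2/2\ge1+m\kappa\theta.\qquad\square$$

### A.3 Proofs from Section 5

Both proofs use the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

**Proof of Proposition 3.** Put $\theta=d/k\le1/56$, and change coordinates so that $X_S=I_d$. For $x\in[0,1]^n$, write $X(x)=\sum_ix_iv_iv_i^\top$ and $f(x)=\log\det X(x)$. Call $\sum_{i\notin S}c_ix_i$ the *purchase cost* of $x$.

For $j\notin S$, stability and Lemma 1(iii), applied to $S+j$, give $\|v_j\|^2\le(1-\theta)^{-2}-1\le8\theta$. Thus the set $H=\{i:\|v_i\|^2>8\theta\}$ is contained in $S$, and $|H|\le k/8$. Let $\bar x$ maximize $f$ over

$$\{x\in[0,1]^n:\ c^\top x\le k,\ x_i=1\text{ for }i\in H\}.$$

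Put $\Gamma=f(\bar x)$, $\bar X=X(\bar x)$ and $\bar\tau_i=v_i^\top\bar X^{-1}v_i$.

*Step 1: We show that $f(S^*)\le2\Gamma$.* Let $\lambda\ge0$ be the multiplier of the budget constraint. For $i\notin H$, we have $\bar\tau_i\ge\lambda c_i$ if $\bar x_i>0$, and $\bar\tau_i\le\lambda c_i$ if $\bar x_i<1$. If $\lambda>0$, the budget is tight, so $\lambda(k-|H|)\le\sum_i\bar x_i\bar\tau_i=d$. Hence $\lambda\le2\theta$, and $\lambda c_i\le\|v_i\|^2/4$ for $i\in H$.

Let $x^*$ be the indicator vector of $S^*$. By concavity,

$$f(S^*)-\Gamma\le\sum_i(\bar\tau_i-\lambda c_i)(x_i^*-\bar x_i)\le\sum_{i\in H\setminus S^*}(\lambda c_i-\bar\tau_i)\le\operatorname{tr}\big(X_{H\setminus S^*}(\tfrac14I_d-\bar X^{-1})\big).$$

Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\bar X^{-1}$. First-order optimality in the direction of $\mathbf 1_S$ gives $\sum_l\sigma_l\le d$. Since $0\preceq X_{H\setminus S^*}\preceq I_d$, the trace above is at most

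$$\sum_l\max\{\tfrac14-\sigma_l,0\}\le\sum_l(\sigma_l-1-\log\sigma_l)\le\Gamma.$$

*Step 2: A fractional interchange.* Let $\rho=r/(2k)$, $y=(1-\rho)\mathbf 1_S+\rho\bar x$ and $Y=X(y)$. Then $Y\succeq I_d/2$ and $f(y)\ge\rho\Gamma$, and the purchase cost of $y$ is at most $r/2$.

Consider the polytope of points in $[0,1]^n$ that equal $1$ on $H$ and have the same matrix, total cost and purchase cost as $y$. Replace $y$ by a vertex of this polytope. It has at most $d(d+1)/2+2\le3d^2$ fractional coordinates. For each of them, $A_i=Y^{-1/2}v_iv_i^\top Y^{-1/2}$ satisfies $\|A_i\|_F\le16\theta$.

*Step 3: Rounding.* We use a simple form of iterated randomized rounding (cf. Bansal 2019). While at least four coordinates are fractional, choose a nonzero direction, supported on four of them, that preserves the total cost, the purchase cost and $\sum_ix_i\operatorname{tr}A_i$. Move to one of the two ends of the resulting segment in the cube, with probabilities that give the step $\Delta$ mean zero.

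Let $z$ be the final point, and put $E=\sum_i(z_i-y_i)A_i$. Then $\operatorname{tr}E=0$. Since martingale increments are orthogonal,

$$\mathbb E\|E\|_F^2\le4(16\theta)^2\sum_{\text{steps}}\mathbb E\|\Delta\|^2=4(16\theta)^2\sum_i\operatorname{Var}(z_i)\le768\,d^2\theta^2\le\tfrac14.$$

Some outcome therefore has $f(z)=f(y)+\log\det(I_d+E)\ge\rho\Gamma-768d^2\theta^2$.

Round up its fractional coordinates, of which there are at most three, and apply Lemma 1(iii) with $h=3$. This loses at most $-4\log(1-\theta)\le5\theta$. The resulting feasible design has purchase cost at most $r/2+3<r$. Stability gives $\rho\Gamma\le768d^2\theta^2+5\theta$. Finally,

$$1-\operatorname{eff}(S)\le\frac{f(S^*)}d\le\frac{2\Gamma}d\le\frac{3072\,d^3}{kr}+\frac{20}r.\qquad\square$$

**Proof of Proposition 4.** Put $\theta=d/k$. Let $D$ be the power of two with $d/4<D\le d/2$, and let $N$ be the largest power of two not exceeding $\min\{k,D^2\}$. Then $N\ge\min\{k/2,d^2/16\}\ge d$.

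*Step 1: A factorial design.* Let $G=\mathbb F_2^{\log_2N}$. Let $G_1$ and $G_2$ be the subspaces supported on the first and the last $\log_2D$ coordinates, respectively. These two groups of coordinates cover all coordinates, because $N\le D^2$. Choose $A\subseteq G$ with $G_1\cup G_2\subseteq A$ and $|A|=d$. For $x\in G$, define

$$u_x=\big((-1)^{a\cdot x}\big)_{a\in A}\in\mathbb R^d.$$

Let $P_1,P_2$ be the projections onto the coordinates indexed by $G_1,G_2$. Orthogonality of characters gives

$$\sum_xu_xu_x^\top=NI_d,\qquad(u_x^\top P_1u_y)(u_x^\top P_2u_y)=D^2\,\mathbf 1\{x=y\}.$$

For $w\in\mathbb R^G$ with $\sum_xw_x=0$, let $Q(w)$ be the symmetric part of $\frac1NP_1\big(\sum_xw_xu_xu_x^\top\big)P_2$. Its diagonal is zero, and the two identities imply

$$\|Q(w)\|\le\|w\|_\infty,\qquad\|Q(w)\|_F^2\le\frac{D^2}{N^2}\|w\|_2^2,\qquad u_x^\top Q(w)u_x=\frac{D^2}Nw_x.\tag{6}$$

*Step 2: The costs.* Let $K=k/N\ge1$, and let $M$ be the power of two with $K<M\le2K$. If $k<D^2$, then $M=2$. Otherwise, $M\le2k/D^2\le D^2=N$, since $k\le d^4/512$. In both cases, $M$ divides $N$.

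Choose integers $m_x$, $x\in G$, that take each value in $\{M,\dots,2M-1\}$ equally often. Old experiment $x$ has cost $c_x=K/m_x\in(1/4,1)$ and vector $\sqrt{c_x/k}\,u_x$. Let $S$ contain $m_x$ copies of it. Then $c(S)=k$ and $X_S=I_d$.

Set $\epsilon=2^{-21}\theta\min\{1,N/r\}$ and $c_*=(k/d)/\lceil k/d\rceil$. For each $a\in A$, add a new experiment of cost $c_*$ and vector $\sqrt{(1+\epsilon)\theta c_*}\,e_a$. Taking $\lceil k/d\rceil$ copies of each is feasible and gives the matrix $(1+\epsilon)I_d$. Therefore

$$1-\operatorname{eff}(S)\ge\epsilon/2\ge2^{-26}\theta\min\{1,d^2/r\}.$$

It remains to prove that $S$ is $r$-stable. Let $T$ be a feasible nonsingular design that spends $b<r$ on new experiments. Let $z_x\in c_x\mathbb Z$ be the net amount withdrawn from old experiment $x$, and put $Z=\sum_xz_x\ge b$. Then $E=X_T-I_d$ is a diagonal matrix minus $\frac1k\sum_xz_xu_xu_x^\top$, and

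$$\operatorname{tr}E=\theta\big((1+\epsilon)b-Z\big)\le\theta\epsilon\min\{Z,r\}\le2^{-21}\theta^2\min\{Z,N\}.\tag{7}$$

If $\operatorname{tr}E\le0$, then $\det X_T\le1$ by AM–GM. We may therefore assume that $Z<(1+\epsilon)r$, which gives $0\le Z/N\le9K/16$.

*Step 3: The withdrawal is uneven.* Let $h(u)=\max_{|\omega|\le1/2}(\omega u-\omega^2)$. This function is even, convex and differentiable, and the maximum is attained at $\omega=h'(u)$. It equals $u^2/4$ for $|u|\le1$, and $h(u)\ge|u|/32$ for $|u|\ge1/8$. Let $t$ minimize $\sum_xh(z_x-t)$, and call the minimum $\Phi$. We claim that

$$\Phi\ge2^{-17}\min\{Z,N\}.\tag{8}$$

There are three cases.

(a) Suppose that $|t|\le1/8$. Every nonzero $z_x$ has $|z_x-t|\ge|z_x|/2\ge1/8$. Hence $\Phi\ge\sum_x|z_x|/64\ge Z/64$.

(b) Suppose that $|t-Z/N|\ge1/8$. Jensen's inequality gives $\Phi\ge Nh(1/8)=N/256$.

(c) Otherwise, $1/8<t\le11K/16$. Put $\xi=t/K$, and write $\|\cdot\|_{\mathbb Z}$ for the distance to the nearest integer. Then $\|\xi\|_{\mathbb Z}\ge1/(8M)$. By repeated doubling, some power of two $2^l\le M/2$ satisfies $\|2^l\xi\|_{\mathbb Z}\ge1/16$. Split $\{M,\dots,2M-1\}$ into pairs with difference $2^l$. At least one member $m$ of each pair has $\|m\xi\|_{\mathbb Z}\ge1/32$. Thus, for at least half of all $x$,

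$$|z_x-t|\ge c_x\|m_x\xi\|_{\mathbb Z}\ge1/128.$$

This gives $\Phi\ge(N/2)\,h(1/128)=2^{-17}N$, and (8) follows.

*Step 4: Bounding the determinant.* Put $\omega_x=h'(z_x-t)$. By the choice of $t$, we have $\sum_x\omega_x=0$, and therefore $\omega^\top z-\|\omega\|_2^2=\Phi$. Let $Q=Q(\omega/K)$, so that $\|Q\|\le1/2$. Applying $\log x\le x-1$ to the eigenvalues of $(I_d+Q)X_T$ gives

$$\log\det X_T\le\operatorname{tr}\big((I_d+Q)X_T\big)-d-\log\det(I_d+Q)\le\operatorname{tr}E+\operatorname{tr}(QE)+\|Q\|_F^2.$$

Since $Q$ has zero diagonal, (6) and (8) yield

$$\operatorname{tr}(QE)+\|Q\|_F^2\le-\frac{D^2}{k^2}\big(\omega^\top z-\|\omega\|_2^2\big)\le-2^{-21}\theta^2\min\{Z,N\}.$$

Together with (7), this gives $\det X_T\le1$. Hence $S$ is $r$-stable. □
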